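# Subquadratic-Time Embedding of Discrete Distributions from Sublinear Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Manifold learning on probability distributions needs the distances among $N$ distributions, each observed only through a sample. On $k$ bins, histogram vectors can be searched quickly but require order $k$ samples per distribution. Bias-corrected estimators require only order $k/\log k$ samples, but are applied to all $N^2$ pairs. We show that both savings can be obtained together.

For squared Hellinger distance, total variation distance and Jensen–Shannon divergence, we compute $N$ Euclidean points that reproduce every pairwise value to additive error $\varepsilon$. The randomized algorithm uses $O(k/(\varepsilon^2\log k))$ samples per distribution and time $O(N^{1.59}+Nk^{1.01})$. The distributions are arbitrary. We assume that $k$ is large, $\varepsilon\ge k^{-c}$ and $N\le\exp(k^c)$ for a constant $c>0$, and we count real arithmetic operations after a data-independent table has been prepared.

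The sample size is optimal even for one pair: for total variation at every small $\varepsilon$ in this range, and for the other two measures at small fixed $\varepsilon$. The exponent of $N$ can be taken arbitrarily close to $2\omega/3$, where $\omega$ is the matrix multiplication exponent. Any smaller exponent would improve the best published bound for the light bulb problem with small constant correlation.

## 1 Introduction

In many data sets each observational unit is a probability distribution, such as the distribution of cell measurements in a patient or of electricity demand in a household. Statistical manifold learning explores such a collection through the distances between its members (Carter et al. 2009). Two resources limit the analysis: the number $m$ of samples from each distribution, and the time needed to compare $N$ distributions.

Cheng, Panagiotelis and Hyndman (2021) address the second limit. They bin all samples on a common partition and note that the plug-in Hellinger and total variation distances are then distances between vectors. Nearest neighbor search can therefore replace the comparison of all pairs. Sutherland et al. (2016) also turn estimated densities into vectors, for use in kernel methods. Such methods learn each distribution, which on $k$ bins takes order $k$ samples. This requirement matters in practice. In the application of Cheng et al., a time-of-week distribution has about 76 observations on 100 bins.

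The first limit is well understood for a single pair. Valiant and Valiant (2011) showed that order $k/\log k$ samples suffice to estimate total variation distance. Jiao, Han and Weissman (2018) and Han, Jiao and Weissman (2020) found the minimax risks for total variation and squared Hellinger distance. These estimators are not distances between separately computed vectors. By Proposition 10 below, no estimator using $o(k)$ samples can be. This raises the question of whether the best sample size is compatible with avoiding $N^2$ comparisons.

Our main result, Theorem 7, shows that it is. Let $\Delta$ be squared Hellinger distance, total variation distance or Jensen–Shannon divergence. Call Euclidean points $z_1,\dots,z_N$ an *$\varepsilon$-embedding* of $P_1,\dots,P_N$ if
$$\Big|\tfrac12\|z_i-z_j\|^2-\Delta(P_i,P_j)\Big|\le\varepsilon\qquad\text{for all }i,j.$$
For every $\delta>0$ we compute an $\varepsilon$-embedding in dimension $O(\varepsilon^{-2}\log N)$ with
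$$m=O\Big(\frac{k}{\varepsilon^2\log k}\Big)\qquad\text{and time}\qquad O\big(N^{2\omega/3+\delta}+Nk^{1+\delta}\big).$$
The conditions are that $k$ is large, $\varepsilon\ge k^{-c}$ and $N\le\exp(k^c)$, where $c>0$ depends on $\delta$. The preparation of a data-independent table of size polynomial in $k$ is not counted. Since $\omega<2.376$ (Coppersmith and Winograd 1990), the exponent of $N$ can be taken below 1.59. No smoothness, low rank or low intrinsic dimension is assumed. To our knowledge, no exponent below 2 was previously known with $o(k)$ samples, even for fixed $\varepsilon$.

Three further results accompany the theorem. Under the same conditions, approximate nearest neighbors of all the distributions can be found in time $O(N^{1.59}+Nk^{1.01})$. If $\varepsilon$ is fixed and every bin has probability $O(1/k)$, then $k^{1-c}$ samples suffice. Finally, a faster embedding algorithm would give a faster algorithm for the light bulb problem, which asks for one weakly correlated pair among $N$ random vectors. The smallest published exponent for that problem that we know to hold for every fixed correlation is $2\omega/3$ (Karppa, Kaski and Kohonen 2018; Alman 2019).

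The proof has two parts. We first map each sample to a vector whose inner product with an independent vector of the same kind estimates $1-\Delta$ at the optimal rate. Correcting the bias adds noise whose norm can be a small power of $k$, while the signal has norm about one. We then replace these long vectors by short ones with nearly the same inner products, without forming their Gram matrix. This second step, Theorem 6, is the main technical contribution. It needs no probabilistic model for the noise.

The closest work on fast search among distributions is by Aamand et al. (2023, 2024). They store $N$ known distributions and answer queries given by samples. For list-of-points data structures of polynomial size, the 2024 paper proves that $k/s$ samples force query time $N^{1-O(1)/\log s}$. Our distributions are all unknown, and we process them in one batch by algebraic methods outside that model. Andoni, Malkin and Nosatzki (2018) study sketches of samples for testing equality of two distributions. Abdullah et al. (2014) and Kannan, Shin and Woodruff (2026) search among very noisy vectors, assuming that the signal lies in a low-dimensional subspace. Li, Kluger and Landa (2025) correct the pairwise distances of noisy vectors for unknown noise magnitudes.

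Our algorithm builds on the correlation detection of Valiant (2015) and Karppa et al. (2018), and on matrix multiplicative updates (Tsuda, Rätsch and Warmuth 2005; Arora and Kale 2016). Pensia (2024) and Iakovidis and Pensia (2026) have used correlation detection to speed up sparse estimation. The difficulty here is that correlation detection is fast only for matrices with few large entries, while our error matrices may be dense.

Section 2 constructs the estimator. Section 3 gives the denoising algorithm. Section 4 combines the two and proves the accompanying results, and Section 5 lists open questions.

## 2 Distance estimation by inner products

### 2.1 Estimator of Hellinger, total variation and Jensen–Shannon distance

Let $P=(p_j)$ and $Q=(q_j)$ be distributions on $\{1,\dots,k\}$. For continuous data these are the bin probabilities of a partition chosen independently of the samples, and all distances refer to the binned distributions. In this section $C$ denotes an absolute constant whose value may change.

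Each of the three measures has the form
$$\Delta(P,Q)=1-\sum_{j=1}^kK(p_j,q_j).\tag{1}$$
Here $K$ is homogeneous of degree one, and $K(t^2,s^2)=\langle\phi(t),\phi(s)\rangle$ for a continuous map $\phi$ from $[0,\infty)$ into a Hilbert space, with $\|\phi(t)\|=t$. Such representations are standard (see Vedaldi and Zisserman 2012).

| $\Delta$ | $K(u,v)$ | $\phi(t)$ |
|---|---|---|
| squared Hellinger | $\sqrt{uv}$ | $t\in\mathbb R$ |
| total variation | $\min(u,v)$ | $\mathbf 1_{[0,t^2]}\in L^2(0,\infty)$ |
| Jensen–Shannon, in bits | $\frac{(u+v)\log(u+v)-u\log u-v\log v}{2\log2}$ | $x\mapsto\frac{1-e^{-xt^2}}{x\sqrt{2\log2}}$, in $L^2(0,\infty)$ |

In each case $t\mapsto K(t^2,s^2)$ is $2s$-Lipschitz. In the third case its derivative is $t\log(1+s^2/t^2)/\log2\le s/\log 2$. Changing one argument at a time gives, for $t,s,t_0,s_0\ge0$,
$$|K(t^2,s^2)-K(t_0^2,s_0^2)|\le2\big(s_0|t-t_0|+t_0|s-s_0|+|t-t_0||s-s_0|\big).\tag{2}$$
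All three measures also satisfy the standard inequalities
$$\tfrac12TV(P,Q)^2\le\Delta(P,Q)\le TV(P,Q).\tag{3}$$

As in the optimal estimators cited above, we approximate the target by a function that has an unbiased estimator. We use a band-limited smoothing in place of polynomial approximation. It plays the role of the Chebyshev bumps of Valiant and Valiant (2011). What we need beyond their rate is an inner product form with controlled norms.

Let $\kappa$ be the probability density proportional to $(\sin(t/4)/t)^4$. It is even and entire, and
$$|\kappa(x+\mathrm iy)|\le Ce^{|y|}(1+|x|)^{-4}.\tag{4}$$
Fix $\lambda\ge1$ and put $\kappa_\lambda(z)=\lambda\kappa(\lambda z)$. For $t\ge0$ let
$$F_t(u)=\kappa_\lambda(t-\sqrt u)+\kappa_\lambda(t+\sqrt u).$$
This is an even entire function of $\sqrt u$, so it is entire in $u$. For $u\ge0$, the function $t\mapsto F_t(u)$ is the density of $|\sqrt u+\xi/\lambda|$, where $\xi\sim\kappa$. Define
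$$w_n(t)=\frac{d^n}{du^n}\big[e^uF_t(u)\big]\Big|_{u=0},\qquad g(n)=\int_0^\infty\phi(t)\,w_n(t)\,dt.$$

Take a sample from $P$ whose size is Poisson with mean $\ell$. Its bin counts $n_j$ are independent Poisson variables with means $\ell p_j$. We represent the sample by
$$y=\ell^{-1/2}\big(g(n_1),\dots,g(n_k)\big).\tag{5}$$

### 2.2 Proof of the error bounds

**Lemma 1.** *For every $n\ge0$,*
$$\int_0^\infty w_n(t)\,dt=1,\qquad\int_0^\infty\big(1+|t-\sqrt n|\big)|w_n(t)|\,dt\le A_\lambda:=Ce^{\lambda^2/4}.$$

*Proof.* Both claims are immediate for $w_0=2\kappa_\lambda$. For $n\ge1$, Cauchy's formula on the circle $|u|=n$ gives
$$w_n(t)=\frac{n!}{2\pi n^n}\int_{-\pi}^{\pi}e^{z^2}F_t(z^2)e^{-\mathrm in\theta}\,d\theta,\qquad z=\sqrt n\,e^{\mathrm i\theta/2}=x+\mathrm iy.$$
The integral $\int_0^\infty F_t(z^2)\,dt=\int_{\mathbb R}\kappa_\lambda(t-z)\,dt$ is entire in $z$ and equals one for real $z$. It therefore equals one for all $z$. Integrating Cauchy's formula over $t$ proves the first claim.

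For the second claim, note that $x\ge0$, that $|e^{z^2}|=e^{n-2y^2}$, and that $\big||t|-\sqrt n\big|\le|t-x|+|y|$ for real $t$. By (4),
$$\int_0^\infty\big(1+|t-\sqrt n|\big)|F_t(z^2)|\,dt\le\int_{\mathbb R}\big(1+|t-x|+|y|\big)|\kappa_\lambda(t-z)|\,dt\le C(1+|y|)e^{\lambda|y|}.$$
We have $n!\,e^n/n^n\le e\sqrt n$ and $\lambda|y|-2y^2\le\lambda^2/4-y^2$. The required integral is therefore at most
$$Ce^{\lambda^2/4}\sqrt n\int_{-\pi}^\pi e^{-y^2/2}\,d\theta.$$
This is at most $Ce^{\lambda^2/4}$, because $|y|\ge\sqrt n|\theta|/\pi$. ∎

**Proposition 2.** *Suppose that $k\le\lambda^2\ell$. Let $y$ and $y'$ be built by (5) from independent samples of $P$ and $Q$, where $P=Q$ is allowed. Write $x_P=\mathbb Ey$ and $x_Q=\mathbb Ey'$.*

*(i) We have $|\langle x_P,x_Q\rangle-(1-\Delta(P,Q))|\le C\lambda^{-1}\sqrt{k/\ell}$.*

*(ii) If the sample size is at most $2\ell$, then $\|y\|^2\le Ce^{\lambda^2}$.*

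*(iii) For $s\ge1$, with probability at least $1-2e^{-s}$,*
$$|\langle y,y'\rangle-\langle x_P,x_Q\rangle|\le Cse^{\lambda^2}k^{-1/2}.$$

*Proof.* Lemma 1 gives $\int_0^\infty t|w_n(t)|\,dt\le A_\lambda(1+\sqrt n)$, and this also bounds $\|g(n)\|$. If the sample size is at most $2\ell$, then
$$\|y\|^2\le2A_\lambda^2(k+2\ell)/\ell\le2A_\lambda^2(\lambda^2+2),$$
which proves (ii).

Taylor's formula gives $\sum_ne^{-u}u^nw_n(t)/n!=F_t(u)$. By the bound above and Fubini's theorem, a Poisson variable $n$ with mean $u$ satisfies
$$\mathbb Eg(n)=\mathbb E\,\phi\big(|\sqrt u+\xi/\lambda|\big).$$
Put $u_j=\ell p_j$ and $v_j=\ell q_j$, and let $Z_j=\langle g(n_j),g(n_j')\rangle$, where $n_j'$ are the counts of the second sample. By (2),
$$|\mathbb EZ_j-K(u_j,v_j)|\le C\big((\sqrt{u_j}+\sqrt{v_j})/\lambda+1/\lambda^2\big).$$
Sum over $j$ and divide by $\ell$. Homogeneity of $K$ and the bounds $\sum_j\sqrt{u_j},\sum_j\sqrt{v_j}\le\sqrt{k\ell}$ give (i).

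For (iii), let $d_j=|\sqrt{n_j}-\sqrt{u_j}|$ and $d_j'=|\sqrt{n_j'}-\sqrt{v_j}|$. By Lemma 1 and (2),
$$|Z_j-K(n_j,n_j')|\le2A_\lambda^2\Big(1+\sqrt{n_j}+\sqrt{n_j'}\Big),$$
$$|K(n_j,n_j')-K(u_j,v_j)|\le2\big(\sqrt{v_j}\,d_j+\sqrt{u_j}\,d_j'+d_jd_j'\big).$$
The Poisson Chernoff bound and the inequality $x\log(x/u)-x+u\ge(\sqrt x-\sqrt u)^2$ give $\Pr(d_j\ge t)\le2e^{-t^2}$, and likewise for $d_j'$. So the independent variables $Z_j-\mathbb EZ_j$ have sub-exponential norms at most $CA_\lambda^2(1+\sqrt{u_j}+\sqrt{v_j})$. The squares of these norms sum to at most $CA_\lambda^4(k+\ell)$.

By Bernstein's inequality (Vershynin 2018, Theorem 2.8.1), the error in (iii) is at most $CsA_\lambda^2\sqrt{k+\ell}/\ell$ with probability at least $1-2e^{-s}$. Finally, $\sqrt{k+\ell}/\ell\le(\lambda^2+\lambda)/\sqrt k$. ∎

## 3 Algorithms for denoising a Gram matrix

### 3.1 Notation

Let $N\ge2$, $B\ge1$ and $0<\varepsilon\le1/2$. The input consists of vectors $y_i,y_i'\in\mathbb R^D$ of norm at most $B$, for $1\le i\le N$. We are promised that some unknown positive semidefinite matrix $G$ satisfies
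$$G_{ii}\le2,\qquad|\langle y_i,y_j'\rangle-G_{ij}|\le\eta\qquad\text{for all }i,j.\tag{6}$$
The goal is to find vectors whose Gram matrix is within $O(\varepsilon)$ of $G$ in every entry. We may assume that $\langle y_i,y_j'\rangle$ is symmetric in $i$ and $j$. To arrange this, replace $y_i$ by $(y_i,y_i')/\sqrt2$ and $y_i'$ by $(y_i',y_i)/\sqrt2$.

Time counts operations on real numbers and draws of standard random variables. An algorithm that exceeds its stated time is stopped and counted as failing. The notation $\operatorname{poly}(\cdot)$ denotes a polynomial whose degree is an absolute constant. Its coefficients, and the constants in $O(\cdot)$, may depend on $\delta$ and on the integer $J$ introduced below.

We use the Johnson–Lindenstrauss lemma in the following form. Given $n$ vectors, take a scaled Gaussian projection to dimension $O(\theta^{-2}\log(2n/\zeta))$. With probability at least $1-\zeta$, it changes each inner product $\langle u,v\rangle$ among them by at most $\theta(\|u\|^2+\|v\|^2)$.

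### 3.2 Listing the large entries of a nearly sparse matrix

The first lemma is a version of the algorithm of Karppa et al. (2018). It uses the random features of Kar and Karnick (2012), and it recovers indices digit by digit, as in Pagh (2013). We give a proof because the dependence on the parameters matters.

**Lemma 3.** *For every $\delta>0$ there is an $r\ge1$ with the following property. Let $E_{ij}=\langle a_i,b_j\rangle$ for $1\le i,j\le n$, where the given vectors $a_i,b_j\in\mathbb R^D$ have norm at most $2B$. Let $0<\tau_+\le1$ and $W=48B^4/\tau_+^2$. Suppose that each row and each column has at most $d$ entries with $|E_{ij}|\ge\tau_+W^{-r}$, where $d\ge1$. Then, with probability at least $1-\zeta$, the entries with $|E_{ij}|\ge\tau_+$ can be listed in time*
$$n^{2\omega/3+\delta}\operatorname{poly}\big(dWD\log(2/\zeta)\big).$$

*Proof.* Divide every $a_i$ by $\tau_+$, so that $3\|a_i\|^2\|b_j\|^2\le W$. Call an entry *heavy* if $|E_{ij}|\ge1$ and *light* if $|E_{ij}|<W^{-r}$. Let $\Gamma=\lceil Cn^{1/3}\log(2n)\rceil$ for a large absolute constant $C$, and let $t$ be the least positive integer with $W^{2rt}\ge\Gamma$. Put
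$$R=\lceil\Gamma W^t\rceil,\qquad q=\lceil100\,dn^{2/3}\rceil.$$

*Features.* Let $f(a)=\prod_{l=1}^t\langle a,\xi_l\rangle$, with independent standard Gaussian vectors $\xi_l$. Then $\mathbb Ef(a_i)f(b_j)=(E_{ij})^t$ and $\mathbb Ef(a_i)^2f(b_j)^2\le W^t$. Let $\psi_1,\psi_2:\mathbb R^D\to\mathbb R^R$ be independent maps, each made of $R$ independent copies of $f/\sqrt R$. Set
$$F_{ij}=\langle\psi_1(a_i),\psi_1(b_j)\rangle\,\langle\psi_2(a_i),\psi_2(b_j)\rangle.$$
The two factors are independent, with mean $(E_{ij})^t$ and variance at most $1/\Gamma$. Hence $\Pr(|F_{ij}|<1/4)\le8/\Gamma$ for a heavy entry, and $\mathbb EF_{ij}^2\le4/\Gamma^2$ for a light entry.

*One trial.* Assign each row independently and uniformly to one of $q$ groups, and do the same for the columns. Draw independent uniform signs $\sigma_i,\sigma_j'$. For a set $I$ of rows and a set $I'$ of columns, let
$$Z(I,I')=\sum_{i\in I,\,j\in I'}\sigma_i\sigma_j'F_{ij}.$$
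Write $I_l$ for the members of $I$ whose $l$th binary digit is one. For each pair of groups $(I,I')$, form a candidate pair of indices. The $l$th digit of its row index is one exactly when $|Z(I_l,I')|\ge1/8$. The $l$th digit of its column index is one exactly when $|Z(I,I_l')|\ge1/8$. Evaluate each valid candidate directly and keep it if it is heavy.

Fix a heavy entry $(i,j)$, and let $I$ and $I'$ be its groups. The probability that $I\times I'$ contains another entry that is not light is at most $2d/q+nd/q^2<0.03$. Also $\mathbb E|I||I'|\le(1+n/q)^2\le4n^{2/3}$. Because of the random signs, the contribution of the light entries to any one of the sums for $(I,I')$ has second moment at most $16n^{2/3}/\Gamma^2$.

There are $O(\log 2n)$ such sums. For large $C$, Chebyshev's inequality shows that all these contributions are below $1/8$ in absolute value with probability at least $0.9$. If, in addition, $|F_{ij}|\ge1/4$ and all other entries in $I\times I'$ are light, then every digit is correct. So a trial finds $(i,j)$ with probability at least $1/2$. After $\lceil\log_2(n^2/\zeta)\rceil$ independent trials, all heavy entries have been found with probability at least $1-\zeta$.

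*Running time.* Fix $\omega'\in(\omega,3]$ and put $X=\max(q,R^2)$. Since $R\ge n^{1/3}$, the features cost $O(nRtD)=O(X^2tD)$.

The sum $Z(I,I')$ is the Frobenius inner product of the $R\times R$ matrices
$$\sum_{i\in I}\sigma_i\psi_1(a_i)\psi_2(a_i)^\top\qquad\text{and}\qquad\sum_{j\in I'}\sigma_j'\psi_1(b_j)\psi_2(b_j)^\top.$$
The first is the product of an $R\times|I|$ matrix and an $|I|\times R$ matrix, and the second is similar. For one digit, all these matrices together cost $O((q+n/R)R^{\omega'})=O(X^{\omega'})$. All their inner products come from multiplying a $q\times R^2$ matrix by an $R^2\times q$ matrix, which also costs $O(X^{\omega'})$. Checking the candidates costs $O(q^2D)$.

Finally, $t=O(\log2n)$ and $W^t\le W\Gamma^{1/(2r)}$, so $X=O(dW^2\Gamma^{2+1/r})$. Choose $\omega'$ and $r$ so that $(2+1/r)\omega'/3<2\omega/3+\delta$. ∎

### 3.3 Covering the large entries of a dense matrix

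A dense matrix may have too many large entries to list. We instead list a few sparse sets of entries whose indices together meet every large entry. The proof reduces degrees by random sampling, in the spirit of Lattanzi et al. (2011), and uses a higher threshold at each stage.

Fix $\delta>0$, the number $r$ from Lemma 3, and an integer $J\ge1$. Define
$$\tau_J=\varepsilon,\qquad\tau_{s-1}=\tau_s\big(48B^4/\tau_s^2\big)^{-r},\qquad\tau=\tau_0,$$
$$h=\big\lceil(2N)^{1/J}+C_1\log(N/\tau)\big\rceil,$$
where $C_1$ is sufficiently large in terms of $J$. We say that a graph *touches* a vertex if the vertex lies on one of its edges or loops.

**Lemma 4.** *Let $E_{ij}=\langle a_i,b_j\rangle$ be a symmetric matrix indexed by a set $V$ with $|V|\le2N$. Suppose that $a_i,b_j\in\mathbb R^{D'}$ have norm at most $2B$, and that $|E_{ii}|<\tau$ for all $i$. In time $N^{2\omega/3+\delta}\operatorname{poly}(hBD'/\tau)$ we can find graphs $\mathcal G_1,\dots,\mathcal G_J$ on $V$ such that, with probability at least $1-6JNe^{-h/3}$:*

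*(i) each graph has maximum degree at most $2h^2$, and each of its edges has $|E_{ij}|\ge\tau$;*

*(ii) if neither $i$ nor $j$ is touched by any of the graphs, then $|E_{ij}|<\varepsilon$.*

*Proof.* Call $i$ and $j$ *$s$-neighbors* if $|E_{ij}|\ge\tau_s$. We construct sets $V=V_0\supseteq V_1\supseteq\dots\supseteq V_J$ such that every vertex of $V_s$ has at most $h^{J-s+1}$ $s$-neighbors in $V_s$. This holds for $s=0$ because $h^J\ge2N$.

At stage $s$, assign the vertices of $V_{s-1}$ independently and uniformly to $h^{J-s}$ parts. The number of $(s-1)$-neighbors of a vertex in its own part is binomial with mean at most $h^2$. It exceeds $2h^2$ with probability at most $e^{-h^2/3}$.

Apply Lemma 3 to each nonempty part, with $\tau_+=\tau_s$, $d=2h^2$ and $\zeta=e^{-h}$. This lists all pairs of $s$-neighbors that share a part. They form the graph $\mathcal G_s$, which satisfies (i). Let $V_s$ consist of the vertices of $V_{s-1}$ that $\mathcal G_s$ does not touch.

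A vertex with more than $h^{J-s+1}$ $s$-neighbors in $V_{s-1}$ has none in its own part with probability at most $e^{-h}$. Outside these events, $V_s$ has the required degree bound. At stage $J$ there is only one part, so $V_J$ contains no pair of $J$-neighbors. This proves (ii).

A union bound over vertices, parts and stages gives the stated probability. The time bound holds because the part sizes $n_1,n_2,\dots$ at each stage satisfy $\sum_ln_l^{2\omega/3+\delta}\le(2N)^{2\omega/3+\delta}$. ∎

### 3.4 Embedding most of the points

We now apply Lemma 4 to the error matrix of a tentative embedding. Either it confines the large errors to a few points, or it supplies a sparse matrix along which the embedding can be improved.

**Lemma 5.** *Consider an input of $n\le2N$ points satisfying (6) with $\eta\le\tau/8$. In time $N^{2\omega/3+\delta}\operatorname{poly}(hBD/\tau)$, and with probability at least $1-e^{-h/4}$, we can find vectors $v_1,\dots,v_n$ of dimension $O(h/\tau^2)$ and a set $S$ with $|S|\le\varepsilon n$ such that*
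$$|\langle v_i,v_j\rangle-G_{ij}|\le2\varepsilon\qquad\text{for all }i,j\notin S.$$

*Proof.* Put
$$\chi=\frac{\tau\varepsilon}{4(J+1)h^2},\qquad\Theta=12\log(4N),\qquad\alpha=\frac{\chi}{2\Theta},\qquad T=\frac{4\Theta^2}{\chi^2}.$$
We maintain a positive definite $n\times n$ matrix $M$, stored through its sparse logarithm. Initially $M$ is the identity.

*One iteration.* By a method described at the end of the proof, compute vectors with
$$|\langle v_i,v_j\rangle-M_{ij}|\le\frac{\tau}{100}(1+M_{ii}+M_{jj})\qquad\text{for all }i,j.\tag{7}$$
Let $a_i=(v_i,y_i)$ and $b_j=(v_j,-y_j')$. The error matrix
$$E_{ij}=\langle v_i,v_j\rangle-\langle y_i,y_j'\rangle=\langle a_i,b_j\rangle$$
is symmetric. Let $\mathcal G_0$ have a loop at each $i$ with $|E_{ii}|\ge\tau$. Every other index has $\|v_i\|^2\le3$, and so $\|a_i\|,\|b_i\|\le2B$. Apply Lemma 4 to these other indices, and let $S$ be the set touched by $\mathcal G_0,\dots,\mathcal G_J$.

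If $|S|\le\varepsilon n$, stop. For $i,j\notin S$ the error is then at most $\varepsilon+\eta\le2\varepsilon$.

Otherwise one of the graphs touches at least $\varepsilon n/(J+1)$ vertices. Let $A_{ij}=\operatorname{sign}(E_{ij})/(2h^2)$ on its edges or loops, and let $A_{ij}=0$ elsewhere. Then $A$ is symmetric and has operator norm at most one. Replace $M$ by
$$M^+=\exp(\log M-\alpha A).$$

*The update direction.* We claim that $A_{ij}(M_{ij}-G_{ij})\ge|A_{ij}|\tau/2$ for every nonzero entry of $A$. If $M_{ii},M_{jj}\le4$, then (6) and (7) give
$$|M_{ij}-G_{ij}-E_{ij}|\le9\tau/100+\tau/8<\tau/2,$$
and the claim follows from $|E_{ij}|\ge\tau$.

If $M_{ii}>4$, then (7) gives $\|v_i\|^2>3.9$. So $E_{ii}>\tau$, and $i$ occurs only as a loop of $\mathcal G_0$. For this loop, $A_{ii}>0$ and $M_{ii}-G_{ii}>2$. This proves the claim. Summing over the entries gives
$$\operatorname{tr}A(M-G)\ge\chi n.\tag{8}$$

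*The number of iterations.* Consider the von Neumann divergence
$$\Phi(M)=\operatorname{tr}(G\log G-G\log M-G+M),$$
which is nonnegative by Klein's inequality. Since $\operatorname{tr}G\le2n$, its initial value is at most $2n\log(2n)+n\le\Theta n$. Moreover,
$$0\le\Phi(M/2)=\Phi(M)+(\log2)\operatorname{tr}G-\tfrac12\operatorname{tr}M.$$
Thus, as long as $\Phi(M)$ is at most its initial value, $\operatorname{tr}M\le4n\log(2n)+5n\le\Theta n$.

The Golden–Thompson inequality and the bound $e^{-x}\le1-x+x^2$ for $|x|\le1$ give
$$\operatorname{tr}M^+\le\operatorname{tr}(Me^{-\alpha A})\le\operatorname{tr}M-\alpha\operatorname{tr}(AM)+\alpha^2\operatorname{tr}M.$$
Together with (8), this yields
$$\Phi(M^+)-\Phi(M)=\alpha\operatorname{tr}(AG)+\operatorname{tr}M^+-\operatorname{tr}M\le-\alpha\chi n+\alpha^2\Theta n=-\frac{\chi^2n}{4\Theta}.$$
By induction, $\Phi$ decreases by this amount at every update. There are therefore at most $T=O(h^6/\tau^4)$ updates.

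*Computing the vectors.* We follow Arora and Kale (2016). The matrix $\frac12\log M$ has norm at most $T$ and at most $2h^2nT$ nonzero entries. Let $Y$ be the Taylor polynomial of its exponential of degree $O(T+\log(1/\tau))$, chosen so that $\|Y^2-M\|\le\tau/1000$.

Let the $v_i$ be the rows of $Y\Xi$, where $\Xi$ is a fresh scaled Gaussian matrix with $O(h/\tau^2)$ columns. By the Johnson–Lindenstrauss lemma, (7) holds with probability at least $1-e^{-h}$. Repeated sparse multiplication computes $Y\Xi$ in time $n\operatorname{poly}(h/\tau)$, without forming $Y$.

The total failure probability is at most $(T+1)(6JNe^{-h/3}+e^{-h})$. This is at most $e^{-h/4}$ when $C_1$ is large. ∎

### 3.5 Embedding all of the points

The exceptional set is removed by iterative reweighting, as in Clarkson (1995).

**Theorem 6.** *For every $\delta>0$ there is a constant $C_0$ with the following property. Given an input as in Section 3.1 that satisfies (6) with $\eta=(\varepsilon/B)^{C_0}$, a randomized algorithm running in time*
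$$O\big(N^{2\omega/3+\delta}(BD/\varepsilon)^{C_0}\big)$$
*returns vectors $z_1,\dots,z_N$ of dimension $O(\varepsilon^{-2}\log N)$ such that, with probability at least $0.99$,*
$$|\langle z_i,z_j\rangle-G_{ij}|\le20\varepsilon\qquad\text{for all }i,j.$$

*Proof.* Give each index a weight $u_i=1$, and perform $T_1=\lceil\varepsilon^{-1}\log_2N\rceil$ rounds.

In each round, make a list containing $\lceil Nu_i/\sum_ju_j\rceil$ copies of each index $i$. The list has at most $2N$ members. It satisfies (6), with the corresponding rows and columns of $G$ repeated. Apply Lemma 5 to the list. Call $i$ *bad* in this round if all its copies lie in $S$. Give each bad index the zero vector and double its weight. Give every other index the vector of one of its copies outside $S$.

Since $|S|\le2\varepsilon N$, the bad indices carry at most a fraction $2\varepsilon$ of the weight. The final total weight is therefore at most $N(1+2\varepsilon)^{T_1}$. It follows that each index is bad in at most $\log_2N+3\varepsilon T_1\le4\varepsilon T_1$ rounds.

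Concatenate the vectors of each index over all rounds and divide by $\sqrt{T_1}$. For a pair $(i,j)$, a round in which neither index is bad has error at most $2\varepsilon$. The other rounds form a fraction at most $8\varepsilon$, and each has error $|G_{ij}|\le2$. So the concatenated vectors have error at most $18\varepsilon$, and their squared norms are at most 3.

A final projection to dimension $O(\varepsilon^{-2}\log N)$ adds at most $2\varepsilon$ to the error, with probability at least $0.995$. The probability that some round fails is at most $T_1e^{-h/4}$, which is below $0.005$ when $C_1$ is large.

It remains to choose the parameters. Run the lemmas with $\delta/2$ in place of $\delta$. The total time is $O(N^{2\omega/3+\delta/2}(hBD/\tau)^{C_2})$, where $C_2$ is absolute and in particular does not depend on $J$. Choose $J>2C_2/\delta$, so that $h^{C_2}=O(N^{\delta/2}/\tau)$. With $r$ and $J$ fixed, $\tau$ is at least a fixed power of $\varepsilon/B$. A sufficiently large $C_0$ now gives both $\eta\le\tau/8$ and the stated time. ∎

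## 4 Application to collections of distributions

Throughout this section, $\Delta$ is any of the three measures in Section 2.1. Samples are independent within and across distributions.

### 4.1 Embedding results for arbitrary distributions

**Theorem 7.** *For every $\delta>0$ there are constants $c,C>0$ with the following property. Let $k\ge C$, $k^{-c}\le\varepsilon\le1/2$ and $2\le N\le\exp(k^c)$, and let $P_1,\dots,P_N$ be arbitrary distributions on $k$ bins. From*
$$m=\Big\lceil\frac{Ck}{\varepsilon^2\log k}\Big\rceil$$
*samples of each, a randomized algorithm computes, with probability at least $0.9$, an $\varepsilon$-embedding in dimension $O(\varepsilon^{-2}\log N)$. Given a data-independent table of size polynomial in $k$, its running time is $O(N^{2\omega/3+\delta}+Nk^{1+\delta})$.*

*Proof.* Let $C_0$ be the constant of Theorem 6 for $\delta/2$. Let $\gamma>0$ be sufficiently small in terms of $\delta$ and $C_0$, and put $c=\gamma$. Take
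$$\lambda^2=\gamma\log k,\qquad\ell=\frac{C_3k}{\varepsilon^2\lambda^2},$$
where the absolute constant $C_3\ge1$ makes the bound in Proposition 2(i) at most $\varepsilon/4$. Choose $C$ large enough that $\lambda\ge1$ and $m\ge4\ell$.

For each $i$, draw two independent Poisson sample sizes with mean $\ell$. With probability at least $1-2Ne^{-\ell/3}$, all these sizes are at most $2\ell$. We can then build independent copies $y_i$ and $y_i'$ of (5) from disjoint parts of the $i$th sample.

Let $G_{ij}=\langle x_{P_i},x_{P_j}\rangle$. This matrix is positive semidefinite, and
$$|G_{ij}-(1-\Delta(P_i,P_j))|\le\varepsilon/4\qquad\text{for all }i,j.\tag{9}$$
In particular, $G_{ii}\le2$. By Proposition 2 and a union bound, with probability at least $0.98$ we have, for all $i$ and $j$,
$$\|y_i\|,\|y_i'\|=O(k^{\gamma/2}),\qquad|\langle y_i,y_j'\rangle-G_{ij}|=O(k^{2\gamma-1/2}).\tag{10}$$

Set $B=k^\gamma$, $\varepsilon'=\varepsilon/80$ and $\eta=(\varepsilon'/B)^{C_0}$. For large $k$ we have $\eta\ge k^{-3\gamma C_0}$. So the error in (10) is below $\eta/2$ when $\gamma$ is small and $k$ is large. Project all the vectors to dimension
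$$D=O(B^4\eta^{-2}\log N)=k^{O(\gamma)}.$$
With probability at least $0.99$, the projected vectors have norm at most $B$ and satisfy (6).

Apply Theorem 6 with accuracy $\varepsilon'$. By (9), its output satisfies
$$|\langle z_i,z_j\rangle-(1-\Delta(P_i,P_j))|\le\varepsilon/2$$
for all $i,j$, including $i=j$. Expanding $\frac12\|z_i-z_j\|^2$ shows that the points form an $\varepsilon$-embedding.

We now bound the time. The projection is linear and independent of the data. The table stores, for each bin $j$ and each count $n\le2\ell$, the image of $\ell^{-1/2}g(n)$ placed in the $j$th block. It has $O(k\ell D)$ entries, and each projected vector is a sum of $k$ stored vectors. Reading the samples and forming the vectors therefore takes time $O(N(m+kD))=O(Nk^{1+\delta})$.

Theorem 6 takes time $O(N^{2\omega/3+\delta/2}k^{\gamma'})$, where $\gamma'=O(\gamma)$. If $k^{\gamma'}\le N^{\delta/2}$, this is $O(N^{2\omega/3+\delta})$. Otherwise $N<k^{2\gamma'/\delta}$, and the time is $O(k)$ for small $\gamma$. ∎

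The sample size cannot be improved, even for $N=2$. Canonne et al. (2022) prove that, for $0\le\varepsilon_1<\varepsilon_2\le1$, distinguishing $\|P-Q\|_1\le\varepsilon_1$ from $\|P-Q\|_1\ge\varepsilon_2$ requires
$$\Omega\Big(\frac{k}{\log k}\cdot\frac{\varepsilon_1^2}{\varepsilon_2^4}\Big)$$
samples. For total variation with $\varepsilon\le1/8$, take $(\varepsilon_1,\varepsilon_2)=(2\varepsilon,8\varepsilon)$. This gives the lower bound $\Omega(k/(\varepsilon^2\log k))$. For the other two measures with $\varepsilon\le1/30$, take $(\varepsilon_1,\varepsilon_2)=(1/10,1)$ and use (3). This gives $\Omega(k/\log k)$.

### 4.2 Nearest neighbors

We use the following result of Andoni and Indyk (2006). Fix $a>1$. For any radius $R$, a set of $N$ points in $\mathbb R^D$ can be preprocessed in time $DN^{1+1/a^2+o(1)}$. A query then takes time $DN^{1/a^2+o(1)}$. If some point lies within distance $R$ of the query, a point within distance $aR$ is returned with constant probability.

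Repetition makes the failure probability polynomially small. To prevent a point from being returned as its own neighbor, split the indices by each binary digit in turn and query each side against the other. Both steps cost only logarithmic factors.

**Corollary 8.** *There are absolute constants $c,C>0$ such that, with the assumptions, samples and table of Theorem 7, the following holds. In time $O(N^{1.59}+Nk^{1.01})$, and with probability at least $0.8$, we can find for every $i$ an index $j(i)\ne i$ such that*
$$\Delta(P_i,P_{j(i)})\le2\min_{j\ne i}\Delta(P_i,P_j)+3\varepsilon.$$

*Proof.* Apply Theorem 7 with $\delta=0.005$. Search the embedding with $a^2=1.9$ at each radius satisfying $R^2/2=1.05^l\varepsilon\le2$ for an integer $l\ge0$. Keep the closest point found for each $i$. Since $1.9\times1.05<2$,
$$\tfrac12\|z_i-z_{j(i)}\|^2\le2\Big(\min_{j\ne i}\Delta(P_i,P_j)+\varepsilon\Big),$$
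which gives the stated inequality. The searches take time $N^{1.53}k^{O(c)}$. After decreasing $c$ if necessary, this is absorbed as at the end of the proof of Theorem 7. ∎

### 4.3 Bounded density ratios

Suppose that the bins have equal probability under a reference measure, which is the aim of the pooled partition of Cheng et al. (2021). If each $P_i$ has density at most $\Lambda$ with respect to that measure, then each bin has probability at most $\Lambda/k$. The saving in samples is then a power of $k$.

**Corollary 9.** *Fix $\delta>0$, $0<\varepsilon\le1/2$ and $\Lambda\ge1$. There is a $c>0$ with the following property. If $k$ is sufficiently large, $2\le N\le\exp(k^c)$, and all bin probabilities are at most $\Lambda/k$, then the conclusion of Theorem 7 holds with $m=\lceil k^{1-c}\rceil$.*

*Proof.* We replace the smoothing of Section 2 by a Bernstein polynomial of fixed degree $\nu$. Put $s_j=kp_j/\Lambda$, let $L_j$ be binomial with parameters $\nu$ and $s_j$, and set $t_j=\sqrt{\Lambda L_j/(\nu k)}$. For $s_j>0$,
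$$\mathbb E\Big(\sqrt{L_j/\nu}-\sqrt{s_j}\Big)^2\le\operatorname{Var}(L_j/\nu)/s_j\le1/\nu.$$
Hence $\mathbb E|t_j-\sqrt{p_j}|\le\sqrt{\Lambda/(\nu k)}$ for all $j$. By (2), the vectors $x_P=(\mathbb E\phi(t_j))_{j\le k}$ have inner products within $4\sqrt{\Lambda/\nu}+2\Lambda/\nu$ of $1-\Delta$. Choose $\nu$ to make this at most $\varepsilon/8$.

Each block $\mathbb E\phi(t_j)$ is a polynomial of degree at most $\nu$ in $s_j$, with coefficients of norm $O(k^{-1/2})$. Take $\ell=k^{1-\gamma}$, and replace each power $s_j^l$ by its unbiased estimate
$$(k^\gamma/\Lambda)^l\,n_j(n_j-1)\cdots(n_j-l+1).$$
Set the whole block to zero if $n_j>k^\gamma$. The mean of $n_j$ is at most one for large $k$. By the Poisson tail bound and the Cauchy–Schwarz inequality, the truncation changes the mean vector by less than any fixed power of $1/k$. So (9) holds for the Gram matrix of the new mean vectors.

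Each block now has norm $O(k^{2\gamma\nu-1/2})$, so $\|y\|=O(k^{2\gamma\nu})$. By Hoeffding's inequality, with probability at least $0.99$ all the inner products $\langle y_i,y_j'\rangle$ are within $O(k^{4\gamma\nu-1/2}\sqrt{\log N})$ of their means. These bounds replace (10). The rest of the proof of Theorem 7 applies with $B=k^{3\gamma\nu}$, $c=\gamma/2$ and $\gamma$ sufficiently small. ∎

### 4.4 Comparison with separately computed vectors

In our algorithm each point $z_i$ depends on all the samples. The next proposition shows that a common map applied to each sample separately cannot replace it, even under the assumptions of Corollary 9. It covers any metric $\varrho$ that estimates $\Delta$ to within $1/20$, or whose square estimates $\Delta$ to within $1/400$.

**Proposition 10.** *Let $k$ be even. Let $f$ map samples of size $m$ into a space with metric $\varrho$. The map may be random, independently of the samples. Suppose that for all $P,Q$ with bin probabilities at most $2/k$, independent samples $X\sim P^m$ and $Y\sim Q^m$ satisfy, with probability at least $0.9$,*
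$$\varrho(f(X),f(Y))\ge\Delta(P,Q)-\tfrac1{20},\qquad\text{and, if }P=Q,\qquad\varrho(f(X),f(Y))\le\tfrac1{20}.$$
*Then $m\ge k/10$.*

*Proof.* Group the bins into pairs. For $\sigma\in\{\pm1\}^{k/2}$, let $P_\sigma$ be uniform on the bins selected by $\sigma$, one from each pair. By (1), $\Delta(P_\sigma,P_{\sigma'})$ is the fraction of coordinates in which $\sigma$ and $\sigma'$ differ.

The function $d(X,Y)=\mathbb E_f\min\{1,\varrho(f(X),f(Y))\}$ satisfies the triangle inequality. Put $\bar d(X,\sigma)=\mathbb E_{Y\sim P_\sigma^m}d(X,Y)$. Given $X\sim P_\sigma^m$, let $\hat\sigma$ minimize $\bar d(X,\cdot)$. Comparing fresh samples from $P_{\hat\sigma}$ and $P_\sigma$ through $X$ gives
$$0.9\big(\Delta(P_{\hat\sigma},P_\sigma)-\tfrac1{20}\big)\le\bar d(X,\hat\sigma)+\bar d(X,\sigma)\le2\bar d(X,\sigma).$$
Since $\mathbb E\bar d(X,\sigma)\le0.15$, we obtain $\mathbb E\Delta(P_{\hat\sigma},P_\sigma)<0.39$.

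If $m<k/10$, at least four fifths of the pairs contain no observation. For uniformly random $\sigma$, each of these coordinates is guessed wrongly with probability $1/2$. Then $\mathbb E\Delta(P_{\hat\sigma},P_\sigma)\ge0.4$, a contradiction. ∎

### 4.5 Comparison with the light bulb problem

In the light bulb problem we receive $N$ uniformly random vectors in $\{\pm1\}^k$. They are independent, except for one unknown pair whose coordinates form independent pairs of signs with correlation $\rho$. The task is to find that pair.

**Theorem 11.** *Let $\beta\ge1$ and $k=\lceil\exp\sqrt{\log N}\rceil$. Suppose that for every fixed $\varepsilon>0$ there is an algorithm that, from $k$ samples of each of $N$ arbitrary distributions on $k$ bins, computes an $\varepsilon$-embedding of dimension $N^{o(1)}$ with probability at least $0.9$ in time $N^{\beta+o(1)}$. Then, for all fixed $\rho\in(0,1)$ and $\delta>0$, the light bulb problem in dimension $k$ can be solved in time $O(N^{\beta+\delta})$, with probability at least $0.8$ for large $N$.*

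Theorem 7 supplies such an algorithm for every $\beta>2\omega/3$, given its table of size $N^{o(1)}$.

*Proof.* Let $\alpha\in(0,1/2]$ be a small constant. In this proof $c$ and $C$ are absolute. Given a sign $\sigma$, let the intensity $U$ equal $2+\alpha\sigma$ with probability $1-\alpha^3$, and equal $4$ otherwise. Let $\pi_\sigma$ be the law of a Poisson count with this random intensity.

*A count reveals little about its sign.* Write $\mathrm{Poi}_u(n)=e^{-u}u^n/n!$. We have
$$\Big|\log\frac{\mathrm{Poi}_{2+\alpha}(n)}{\mathrm{Poi}_{2-\alpha}(n)}\Big|\le2\alpha(n+1),\qquad\mathrm{Poi}_{2\pm\alpha}(n)\le e^3(3/4)^n\,\mathrm{Poi}_4(n).$$
Therefore, for every $n$,
$$\frac{|\pi_+(n)-\pi_-(n)|}{\pi_+(n)+\pi_-(n)}\le\min\big\{2\alpha(n+1),\ e^3\alpha^{-3}(3/4)^n\big\}\le C\alpha\log(1/\alpha).$$
Choose $\alpha$ so that the last expression is at most $\sqrt\rho$. Then, for $x=\pm1$,
$$\mu_x=\frac{\pi_++\pi_-}{2}+x\,\frac{\pi_+-\pi_-}{2\sqrt\rho}$$
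is a probability distribution. If $x$ is a random sign with mean $\sqrt\rho\,\sigma$, a draw from $\mu_x$ has law $\pi_\sigma$.

*The reduction.* A light bulb instance $(x_{ij})$ can be generated as follows. Draw uniform hidden vectors $\sigma_1,\dots,\sigma_N$, independent except that the planted pair shares one vector. Then flip every entry independently with probability $(1-\sqrt\rho)/2$.

Given the instance, we draw independent counts $n_{ij}\sim\mu_{x_{ij}}$. The joint law of the hidden vectors and the counts is the same as in a second experiment, in which independent intensities $U_{ij}$ are drawn from the signs $\sigma_{ij}$ and the counts are Poisson with these intensities. It suffices to analyze the second experiment.

Let $P_i$ be proportional to $U_i=(U_{i1},\dots,U_{ik})$. Each total intensity is at least $3k/2$, so with probability $1-o(1)$ every row of counts contains at least $k$ points. Conditionally on the intensities and the row totals, $k$ of these points taken in random order are independent samples from $P_i$. We give these samples to the embedding algorithm, with $\varepsilon=\alpha^3$.

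*The distances.* Let $\bar u=2+2\alpha^3$ be the mean intensity. Since $k/\log N\to\infty$, Hoeffding's inequality shows that the following hold together with probability $1-o(1)$.

- Every total intensity is within $\alpha^3k$ of $\bar uk$.
- The two planted rows of intensities differ in at most $3\alpha^3k$ bins.
- Every other pair of rows takes the two different values $2\pm\alpha$ in at least $k/3$ bins.

The first property gives $\|P_i-U_i/(\bar uk)\|_1\le\alpha^3$. For small $\alpha$, the planted pair therefore has total variation distance at most $C\alpha^3$, and every other pair has total variation distance at least $c\alpha$.

By (3), the embedded planted points are within distance $C\alpha^{3/2}$, and all other pairs are at least $c\alpha$ apart. The search described in Section 4.2, with $a$ of order $\alpha^{-1/2}$, finds the planted pair in time $N^{1+C\alpha+o(1)}$. Taking $\alpha$ small enough that $C\alpha<\delta$ completes the proof. ∎

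## 5 Conclusions

In the parameter range of Theorem 7, the sample size that is optimal for one total variation distance also suffices to embed a whole collection of distributions in subquadratic time. The same holds for squared Hellinger distance and Jensen–Shannon divergence at small fixed accuracy. The output is an ordinary Euclidean point set, so it can be passed to nearest neighbor or manifold learning methods. By Proposition 10, such points cannot be obtained by encoding each sample separately with a common map.

The result is asymptotic. The constant $c$ given by the proof is very small, the algorithm relies on fast matrix multiplication, and we make no claim about its speed on present data sets. The guarantee is additive and concerns the binned distributions, so the error caused by binning continuous data must be controlled separately.

Some questions remain. We do not know whether the exponent $2\omega/3$ can be reached when $\varepsilon$ is an arbitrary inverse power of $k$. It would also be useful to add a new distribution to an existing embedding without processing the whole collection again. Finally, a converse to Theorem 11 would show that embedding from sublinear samples and the light bulb problem have exactly the same exponent.
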